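\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{_\star}
\newcommand{\ord}{\mathcal{O}}
\newcommand{\Let}{\coloneqq}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}

\title[]{A Sharp Computational Threshold for\\ Max-Plus Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

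\begin{document}

\begin{abstract}
We study offline reinforcement learning in stochastic Markov decision processes whose optimal Q-function is max-plus-linear in $p$ known features, each active on a non-negligible part of the data. These two conditions suffice statistically: a pooled form of max-plus fitted Q-iteration converges and estimates the optimal Q-function uniformly from polynomially many samples. We then determine when the problem can be solved efficiently. Let $\gamma$ be the discount factor, and let $C$ bound the factor by which one transition can inflate the data distribution. If $\gamma C<1$, we give a polynomial-time algorithm. Whenever $\gamma C>1$, no polynomial-time algorithm exists unless learning parity with noise in dimension $K$ can be solved in time $\exp(\tilde{\ord}(K^{2/3}))$. For quadratic features in dimension $d$, we also prove an unconditional lower bound of $p^{\Omega(d)}$ for statistical query algorithms, which plain discretization matches when $p\ge 2^d$.
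\end{abstract}

\maketitle

\section{Introduction}

In offline reinforcement learning (RL), a policy for a Markov decision process (MDP) must be computed from a fixed batch of observed transitions. The usual tool is fitted Q-iteration (FQI)~\cite{Ernst}, which alternates Bellman backups with regression. FQI may diverge~\cite{Gordon}, and its error bounds require the function class to be nearly closed under the Bellman operator~\cite{MS,CJ}.

One would prefer to assume only \emph{realizability}, that is, that the class contains the optimal Q-function. This is usually too little. It does not suffice for linear classes even if the data cover all feature directions~\cite{WFK,AJX}, nor for general classes even if the data cover all policies~\cite{FKSX}. Xie and Jiang~\cite{XJ} showed that it does suffice when every transition has a bounded density with respect to the data distribution. Their method is a tournament over the whole function class.

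\emph{Max-plus (MP)}-linear approximators come from deterministic optimal control~\cite{FM,AGL,Bach}. For stochastic MDPs with a known model, error bounds for their min-plus counterparts are given in~\cite{LB}. Liu and Kolarijani~\cite{LK} brought these approximators to offline RL. Their MP-FQI algorithm always converges, and one iteration costs $\ord(np)$ for $n$ samples and $p$ features. They left open how far its limit is from the optimal Q-function. The difficulty is that MP-FQI takes a minimum over samples where the Bellman equation takes an expectation, so its error does not vanish on noisy data. This raises a basic question: can any algorithm keep the efficiency of MP-FQI and be consistent on stochastic MDPs?

We answer this question in terms of the discount factor $\gamma$ and a bound $C$ on the one-step distribution shift of the data. The main \textbf{contributions} are the following.
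\textbf{(i)}~There is no statistical obstacle. Under realizability and coverage of the features, the pooled MP-FQI Algorithm~\ref{alg:pool} converges linearly and has uniform error $\tilde{\ord}(n^{-1/2})$, with polynomial dependence on the other parameters and none on the state dimension (Theorem~\ref{thm:err}, Corollary~\ref{cor:cell}).
\textbf{(ii)}~If $\gamma C<1$, Algorithm~\ref{alg:active} solves the problem in polynomial time (Theorem~\ref{thm:easy}).
\textbf{(iii)}~If $\gamma C>1$, no algorithm does, under a subexponential hardness assumption for learning parity with noise (LPN). This is our main result (Theorem~\ref{thm:lpn}). It holds with two actions, known rewards and the quadratic features used in~\cite{LK}. A variant holds under the coverage condition of~\cite{XJ}.
\textbf{(iv)}~For $\gamma C>1$ and state dimension $d$, statistical query algorithms have complexity $p^{\Omega(d)}$ unconditionally (Theorem~\ref{thm:sq}). The order of the exponent is optimal for $p\ge2^d$ (Corollary~\ref{cor:grid}).

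The known curse of dimensionality for MP methods concerns the number of features needed to represent a value function~\cite{GMQ}. The one found here persists when the representation is exact. Earlier gaps between statistics and computation in RL concern an agent that has to explore~\cite{KLLM,GMR}. The closest is that of Golowich, Moitra and Rohatgi~\cite{GMR}, from whom we take the idea of hiding a latent state with LPN. In our problem the data already cover every policy. We also use the correlation between conjunctions and parities, familiar from agnostic learning~\cite{KKMS,Feldman}, and we split a dense parity into a few blocks, in the spirit of~\cite{BBTV}. The new difficulty is that the Bellman equation must hold exactly at every state, so the adversarial labels of agnostic learning are not available.

Section~\ref{sec:pre} states the problem. Sections~\ref{sec:pool} and~\ref{sec:active} present the two algorithms, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:final} discusses what remains open. The proofs are collected in Appendix~\ref{app}.

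\textbf{Notations.} We write $[1:n]=\{1,\ldots,n\}$, and $\mathbf 1$ for the all-one vector. The notation $\tilde{\ord}$ hides logarithmic factors. For $q$ a power of two, $\F_q$ is the field with $q$ elements and $\Tr:\F_q\to\F_2$ is its trace. Inequalities between vectors, functions and measures are understood pointwise. All sets and functions are assumed measurable.

\section{Problem statement and preliminaries}\label{sec:pre}

\subsection{Offline RL}
Consider an MDP with state space $\X$, finite action space $\U$, transition kernel $P$ and discount factor $\gamma\in[0,1)$. The available actions may depend on the state, and $\Z\subset\X\times\U$ is the set of admissible pairs. Rewards may be random. The optimal Q-function is the unique bounded solution of the Bellman equation
\[
Q\opt(z)=\EE\big[r+\gamma V\opt(x^+)\mid z\big],\qquad V\opt(x)=\max_u Q\opt(x,u).
\]
The data are $n$ independent samples $(z_i,x_i^+,r_i)$, with $z_i$ drawn from an unknown distribution $\mu$. Their noise
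\[
\xi_i\Let r_i+\gamma V\opt(x_i^+)-Q\opt(z_i)
\]
has mean zero given $z_i$. The \emph{loss} of a stationary policy $\pi$ is the mean of $V\opt-V_\pi$ under the initial distribution. The greedy policy of a function $Q$ has loss at most $2\norm{Q-Q\opt}_\infty/(1-\gamma)$~\cite{SY}.

The \emph{shift coefficient} $C_\mu\in[1,\infty]$ is the least $C$ such that, for $z\sim\mu$ and $x^+\sim P(\cdot\mid z)$,
\begin{equation}\label{eq:C}
\Pr\big[(x^+,\pi(x^+))\in S\big]\le C\mu(S)\quad\text{for all } S\subset\Z \text{ and all policies }\pi .
\end{equation}
It is a one-step concentrability coefficient in the sense of~\cite{MS}. For the evaluation of a single policy from stationary data, $C_\mu=1$.

\subsection{MP-linear approximation}
Given features $f_1,\ldots,f_p:\Z\to[-\infty,0]$ and $\theta\in\R^p$, let
\[
Q_\theta(z)=\max_{j\in[1:p]}\{f_j(z)+\theta_j\},\qquad V_\theta(x)=\max_uQ_\theta(x,u).
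\]
Both are monotone in $\theta$ and $1$-Lipschitz for the $\infty$-norm. We call the features \emph{quadratic} if $\X\subset\R^d$ and, for some centers $w_j$, actions $v_j$ and constants $c_0$ and $c>0$,
\[
f_j(x,u)=c_0-c\norm{x-w_j}_2^2\ \text{ if }u=v_j,\qquad f_j(x,u)=-\infty\ \text{ otherwise}.
\]

\begin{As}[Realizability]\label{as:real}
There is $\theta^\star$ with $\norm{Q\opt-Q_{\theta^\star}}_\infty\le\zeta$. A known constant $B$ bounds $|r|$, $|Q\opt|$, $|Q_{\theta^\star}|$ and $\norm{\theta^\star}_\infty$.
\end{As}

Set $\gap_j\Let Q_{\theta^\star}-f_j-\theta_j^\star\ge0$. Feature $j$ is \emph{active} on the set $\mathsf A_j\Let\{\gap_j=0\}$.

\begin{As}[Feature coverage]\label{as:cov}
There is $\kappa>0$ with $\mu(\mathsf A_j)\ge\kappa$ for all $j\in[1:p]$.
\end{As}

Replacing $f_j$ by $\max\{f_j,-2B\}$ leaves $Q_{\theta^\star}$ unchanged and can only enlarge $\mathsf A_j$. In all upper bounds we make this replacement.

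Write $R_i(\theta)\Let r_i+\gamma V_\theta(x_i^+)$. The MP-FQI algorithm of~\cite{LK} iterates the $\gamma$-contraction
\[
[\mathbf D\theta]_j=\min_{i\in[1:n]}\{R_i(\theta)-f_j(z_i)\}.
\]

\begin{Prop}[Error of MP-FQI]\label{prop:mp}
Let Assumptions~\ref{as:real} and~\ref{as:cov} hold, let $|\xi_i|\le\sigma$ almost surely, and let $n\ge\kappa^{-1}\log(p/\delta)$. With probability at least $1-\delta$, the fixed point $\hat\theta$ of $\mathbf D$ satisfies
\[
\norm{Q_{\hat\theta}-Q\opt}_\infty\le\zeta+\frac{2\zeta+\sigma}{1-\gamma}.
\]
\end{Prop}

Thus MP-FQI is exact for deterministic problems with $\zeta=0$. The term $\sigma$ does not disappear with more data. Indeed, $\mathbf D$ ignores how often a transition was observed, so in the limit it cannot separate two finite MDPs that differ only in their positive transition probabilities.

\subsection{Models of computation}
An \emph{instance} consists of an MDP, an initial distribution, features and a distribution $\mu$ satisfying Assumptions~\ref{as:real} and~\ref{as:cov} with $\zeta=0$. We regard $\gamma$ and $C$ as fixed rational constants. An algorithm is \emph{efficient} on a class of instances if, with probability at least $2/3$, it returns a policy of loss at most $\epsilon$ in time polynomial in $p$, $B$, $1/\kappa$, $1/\epsilon$ and the cost of reading a sample and evaluating its features. The policy may have any form that can be evaluated within this time.

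In the \emph{LPN problem} of dimension $K$, an oracle returns independent pairs $(v,\omega)\in\F_2^K\times\{\pm1\}$ with $v$ uniform. One must distinguish, with advantage at least $1/2$, between the cases
\[
\EE[\omega\mid v]=\tfrac12(-1)^{v^\top s}\ \text{ for some fixed unknown }s,\qquad\text{and}\qquad \EE[\omega\mid v]=0 .
\]
This corresponds to noise rate $1/4$. The best running time that we know of is $\exp(\ord(K/\log K))$~\cite{BKW}.

A \emph{statistical query (SQ) algorithm}~\cite{Kearns} of complexity $T$ sees the data only through averages. It adaptively chooses at most $T$ functions $\phi(z,x^+,r)\in[-1,1]$ and receives each expectation $\EE\phi$ with an adversarial error of at most $1/T$.

\section{Pooled max-plus FQI}\label{sec:pool}

We first show that the noise can be removed by averaging over groups of samples before taking the minimum.

\subsection{Algorithm}
For $S\subset\Z$, let $n_S$ be the number of samples with $z_i\in S$. Define
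\begin{equation}\label{eq:M}
M_j(S,\theta)\Let\frac1{n_S}\sum_{i:\,z_i\in S}\big(R_i(\theta)-f_j(z_i)\big)+\frac{\beta}{\sqrt{n_S}},
\end{equation}
with $M_j(S,\theta)=+\infty$ if $n_S=0$. Let $\cS$ be a family of \emph{test sets} that covers $\Z$ and cuts out at most $\Gamma$ different subsets of any $n$ points. We take
\begin{equation}\label{eq:D}
\beta=B\sqrt{8\log(4\Gamma/\delta)},\qquad [\mathbf D_{\cS}\theta]_j\Let\min_{S\in\cS}M_j(S,\theta).
\end{equation}
Since $\gap_j\ge0$ everywhere, every test set gives an upper estimate of $\theta^\star_j$. The estimate is tight for sets on which feature $j$ is active, and the minimum finds such a set without knowing it in advance.

\begin{algorithm}[ht]
\caption{Pooled MP-FQI}\label{alg:pool}
\begin{algorithmic}[1]
\REQUIRE samples; features; test sets $\cS$; constant $\beta$; tolerance $\epsilon_0$.
\STATE $\theta\gets0$;
\WHILE{$\norm{\mathbf D_{\cS}\theta-\theta}_\infty>\epsilon_0$}
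\STATE $\theta\gets\mathbf D_{\cS}\theta$;
\ENDWHILE
\STATE output $\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{Thm}[Convergence and error of pooled MP-FQI]\label{thm:err}
The operator $\mathbf D_{\cS}$ is a $\gamma$-contraction in the $\infty$-norm. Let Assumption~\ref{as:real} hold, and suppose that for each $j$ there is $S_j\in\cS$ with $\mu(S_j)\ge\kappa'$ and $\gap_j\le\eta$ on $S_j$. If $n\ge8\log(2p/\delta)/\kappa'$, then with probability at least $1-\delta$ the fixed point $\hat\theta$ satisfies
\[
\norm{Q_{\hat\theta}-Q\opt}_\infty\le\zeta+\frac1{1-\gamma}\Big(2\zeta+\eta+\beta\sqrt{\frac{8}{\kappa'n}}\Big).
\]
\end{Thm}

A \emph{cell} is a set of the form $\{z:f_l(z)-f_j(z)\in I_l\text{ for all }l\ne j\}$, where $j\in[1:p]$ and each $I_l$ is an open or closed lower half-line. Every $\mathsf A_j$ is a cell. Each of the defining conditions cuts out at most $n+1$ subsets of $n$ points, so we may take $\Gamma=p(n+1)^p$. Theorem~\ref{thm:err} with $\eta=0$ and $\kappa'=\kappa$ gives the following.

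\begin{Cor}[Polynomial sample complexity]\label{cor:cell}
Let Assumptions~\ref{as:real} and~\ref{as:cov} hold, let $\cS$ be the family of cells, and let $n\ge8\log(2p/\delta)/\kappa$. With probability at least $1-\delta$,
\[
\norm{Q_{\hat\theta}-Q\opt}_\infty\le\frac{3\zeta}{1-\gamma}+\ord\bigg(\frac{B}{1-\gamma}\sqrt{\frac{p\log(n+1)+\log(1/\delta)}{\kappa n}}\bigg).
\]
\end{Cor}

No condition on $P$ or on $C_\mu$ is needed. The analogous statement for ordinary linear features is false~\cite{WFK,AJX}. As in~\cite{XJ}, however, the tests range over sets induced by all candidate functions, and enumerating them takes time $n^{\ord(p)}$. In low dimension one can discretize instead.

\begin{Cor}[Discretization]\label{cor:grid}
For instances with quadratic features and for $\epsilon\le B$, there is a partition $\cS$ with which Algorithm~\ref{alg:pool} attains $\norm{Q_\theta-Q\opt}_\infty\le\epsilon$ with probability at least $2/3$, using
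\[
\frac1\kappa\Big(\frac{2|\U|\,pB}{(1-\gamma)\epsilon}\Big)^{\ord(d)}
\]
samples and operations.
\end{Cor}

\section{Active-set max-plus FQI}\label{sec:active}

We next avoid the search over test sets when the distribution shift is small.

\subsection{Algorithm}
Let $S_j(\theta)$ be the set of $z$ at which $j$ is the smallest index attaining the maximum in $Q_\theta(z)$. These $p$ cells partition $\Z$. Algorithm~\ref{alg:active} starts from an upper bound and tests each coefficient on its own current cell only:
\[
[\mathbf D^{\mathrm a}\theta]_j\Let\min\big\{\theta_j,\ M_j(S_j(\theta),\theta)\big\}.
\]
Here $\beta$ is given by~\eqref{eq:D} with $\Gamma=p(n+1)^p$. The idea resembles optimistic Q-learning with aggregated states~\cite{DVZ}, except that the aggregation moves with $\theta$.

\begin{algorithm}[ht]
\caption{Active-set MP-FQI}\label{alg:active}
\begin{algorithmic}[1]
\REQUIRE samples; features; constants $B$ and $\beta$.
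\STATE $\theta\gets B\mathbf 1$;
\WHILE{$\norm{\mathbf D^{\mathrm a}\theta-\theta}_\infty>\beta/\sqrt n$}
\STATE $\theta\gets\mathbf D^{\mathrm a}\theta$;
\ENDWHILE
\STATE output $\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Once the numbers $f_j(z_i)$ and $\max_uf_j(x_i^+,u)$ are stored, an iteration costs $\ord(np)$, as for MP-FQI.

\begin{Thm}[Polynomial time below the threshold]\label{thm:easy}
Let Assumption~\ref{as:real} hold with $\zeta=0$, and let $\gamma C_\mu<1$, with the convention $0\cdot\infty=0$. With probability at least $1-\delta$, Algorithm~\ref{alg:active} stops after at most $p\sqrt n$ updates, and its output satisfies $Q_\theta\ge Q\opt$ and
\[
\int(Q_\theta-Q\opt)\,d\mu\le\frac{7\beta}{1-\gamma C_\mu}\sqrt{\frac pn}=\tilde{\ord}\Big(\frac{Bp}{(1-\gamma C_\mu)\sqrt n}\Big).
\]
Under Assumption~\ref{as:cov}, $\norm{Q_\theta-Q\opt}_\infty$ is at most $1/\kappa$ times this bound. Hence, if $\gamma C<1$, there is an efficient algorithm for the instances with $C_\mu\le C$.
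\end{Thm}

The theorem covers on-policy evaluation for every $\gamma<1$. For $\gamma=0$, it shows that well-specified MP-linear regression with bounded noise takes polynomial time under every design distribution. The hardness proved next is therefore not inherited from that regression problem.

\section{Computational lower bounds}\label{sec:lower}

Fix $\gamma\in(0,1)$ and $C>1/\gamma$, and set $\tau\Let\log(1/\gamma)/\log C<1$. In this section and its proofs, implied constants depend only on $\gamma$ and $C$.

\subsection{Construction}\label{sec:con}
The optimal Q-function will encode a hidden conjunction $g$, which is an average of parities. Noisy observations of its long parities look like fair coins, but those of its short parities would reveal it. We therefore let the short parities enter the Bellman equation only through the value of $g$ at the next state. To make this contribution large enough, the transition raises the probability of $\{g=1\}$ by a large factor, in a way that is itself hidden. Spreading this factor over $L$ steps permits a gain of about $C^L$ and costs $\gamma^L$ in discounting. The net gain is unbounded exactly when $\gamma C>1$.

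\emph{Parameters.} Take integers $1\le k\le t$ and a power of two $q\ge t$. Let $\cL$ be the family of subsets of $[1:t]$ with fewer than $k$ elements, and let $N=|\cL|$. Take sets $G_1,\ldots,G_m\subset[1:t]$ such that
\begin{gather}
\text{the symmetric difference of every nonempty subfamily has at least $k$ elements},\label{eq:code}\\
(3/2)^{(1-\tau)m}\ge12N/\gamma^2.\label{eq:gain}
\end{gather}
Condition~\eqref{eq:code} forces $m\le t$. Let $L$ be either $0$ or $L_C\Let\lceil m\log(3/2)/\log C\rceil$, and put
\[
\rho\Let\frac{4N}{\gamma^{L+1}(3/2)^{m-1}},\qquad H\Let\frac2{\gamma(1-\rho)},\qquad B\Let\frac4\gamma .
\]
Since $\gamma^L\ge\gamma(3/2)^{-\tau m}$, condition~\eqref{eq:gain} gives $\rho\le1/2$, and so $H\le B$.

\emph{The hidden conjunction.} Fix distinct $\alpha_1,\ldots,\alpha_t\in\F_q$. The \emph{secret} is a polynomial $s$ over $\F_q$ of degree less than $k$. Let $\lambda$ be the uniform distribution on $\Y=\F_q^t\times\F_2^t$. For $y=(a,b)\in\Y$ and $A\subset[1:t]$, define
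\[
\chi_i(y)=(-1)^{\Tr(a_is(\alpha_i))+b_i},\qquad\chi_A=\prod_{i\in A}\chi_i .
\]
Under $\lambda$, the signs $\chi_i$ are independent and fair, also conditionally on $a$. The indicator that they all equal $1$, and its part of high degree, are
\[
g=2^{-t}\sum_{A\subset[1:t]}\chi_A,\qquad g_{\mathrm{hi}}=2^{-t}\sum_{|A|\ge k}\chi_A .
\]
For $A\in\cL$, let
\begin{equation}\label{eq:psi}
\psi_A(y,y')=\Big(1+\tfrac12\chi_A(y)\chi_{G_1}(y')\Big)\prod_{l=2}^m\Big(1+\tfrac12\chi_{G_l}(y')\Big).
\end{equation}
By~\eqref{eq:code}, $\psi_A(y,\cdot)$ is a probability density with respect to $\lambda$. Its values lie in $[2^{-m},(3/2)^m]$.

\emph{Dynamics.} A state is a pair $(h,y)$ of a \emph{layer} $h\in\{0,\ldots,L+2\}$ and a point $y\in\Y$. The initial state is $(0,y)$ with $y\sim\lambda$. Layer $0$ has the two actions \textsf{stop} and \textsf{go}, and the other layers have one action.
\begin{itemize}
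\item Layers $L+1$ and $L+2$ are absorbing, with rewards $-(1-\gamma)H$ and $(1-\gamma)H$. Every transition into or within these layers draws a fresh point from $\lambda$.
\item For $1\le h\le L$, the state $(h,y)$ has reward $0$ and moves to $(h-1,y)$.
\item The action \textsf{stop} has reward $-1/2$ and leads to each absorbing layer with probability $1/2$.
\item The action \textsf{go} at $(0,y)$ has reward $2^{1-t}N$. With probability $\rho$, it leads to $(L,y')$, where $A$ is uniform in $\cL$ and $y'$ has density $\psi_A(y,\cdot)$. Otherwise, a sign $\omega$ with mean $g_{\mathrm{hi}}(y)/2$ is drawn, and the next layer is $L+1$ if $\omega=1$ and $L+2$ if $\omega=-1$.
\end{itemize}

\emph{Data.} Let $\nu$ be the law of the point $y'$ above when $y\sim\lambda$. The distribution $\mu$ is the normalization of the following measure. Each action of layer $0$ carries $\lambda$. Layer $h\in[1:L]$ carries $C^{h-L}\nu$. If $W$ is the total mass assigned so far, each absorbing layer carries $\frac{W}{C-1}\lambda$.

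\emph{Features.} Map $\F_q\times\F_2$ by $\iota$ to $2q$ rational points of the unit circle at mutual distance at least $1/q$. Identify the state $(h,y)$ with
\[
\big(h,\iota(a_1,b_1),\ldots,\iota(a_t,b_t)\big)\in\R^d,\qquad d=2t+1.
\]
There is one quadratic feature for each layer $h$, action of that layer, index $i\in[1:t]$ and pair $(\bar a,\bar b)\in\F_q\times\F_2$. Its center has first coordinate $h$, the point $\iota(\bar a,\bar b)$ in block $i$, and zeros elsewhere. We take $c=2Bq^2$ and $c_0=c(t-1)$. Thus $p=2qt(L+4)$. Neither the features nor the rewards depend on the secret.

\subsection{Analysis}

\begin{Prop}[Properties of the construction]\label{prop:con}
The following hold for every secret.
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:real} and~\ref{as:cov} hold with $\zeta=0$ and $\kappa=\Omega(3^{-m}2^{-t}/q)$.
\item[(b)] If $L=L_C$, then $C_\mu\le C$. If $L=0$, then $P(x'\mid z)\le\ord((3/2)^m)\,\mu(x',u)$ for all $z$ and all $(x',u)\in\Z$. In both cases, under any policy, the law of the state-action pair at any time is at most $\ord(5^m)\,\mu$.
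\item[(c)] If a policy has loss at most $2^{-t-2}$ and stops at $(0,y)$ with probability $\varphi(y)$, then $\int\varphi\,\chi_{[1:t]}\,d\lambda\ge2^{-t-1}$.
\end{enumerate}
\end{Prop}

We can now state the main result. With Theorem~\ref{thm:easy}, it locates the computational threshold at $\gamma C=1$. By Corollary~\ref{cor:cell}, the sample complexity is polynomial on both sides.

\begin{Thm}[Hardness above the threshold]\label{thm:lpn}
Let $\gamma\in(0,1)$ and $\gamma C>1$. Suppose that there is an efficient algorithm for one of the following classes:
\begin{enumerate}
\item[(i)] the instances with $C_\mu\le C$;
\item[(ii)] the finite instances with $P(x'\mid z)\le p\,\mu(x',u)$ for all $z$ and all $(x',u)\in\Z$.
\end{enumerate}
Then LPN in dimension $K$ can be solved in time $\exp\big(\ord(K^{2/3}\log^{1/3}K)\big)$.

This remains true if the algorithm only has to handle two actions, known deterministic rewards, quadratic features in dimension $\ord(\log p)$, the values $B=4/\gamma$, $\kappa=p^{-3}$ and $\epsilon=1/p$, and instances in which every policy has state-action law at most $p\,\mu$ at all times.
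\end{Thm}

The hard instances in class~(ii) satisfy the coverage condition of~\cite{XJ}. So, under the LPN assumption, the guarantee of that paper has no polynomial-time counterpart, even for a class over which well-specified regression is easy.

For SQ algorithms, no hardness assumption is needed.

\begin{Thm}[Curse of dimensionality]\label{thm:sq}
Let $\gamma\in(0,1)$ and $\gamma C>1$. For every sufficiently large odd $d$ and every power of two $q\ge d$, there is a family of instances with common rewards, $p=\Theta(qd^2)$ common quadratic features on $\R^d$, $C_\mu\le C$ and $\kappa\ge2^{-\ord(d)}/p$, with the following property. Every SQ algorithm that attains loss at most $2^{-d}$ with probability at least $2/3$ on each of them has complexity $p^{\Omega(d)}$.
\end{Thm}

For $p\ge2^d$, Corollary~\ref{cor:grid} solves these instances in time $p^{\ord(d)}$, using only frequencies and averages. By Corollary~\ref{cor:cell}, $p^{\ord(1)}$ samples already determine the solution.

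\begin{Rem}[Comparison with MP-FQI]
In our construction $|\xi_i|\le2\gamma B=8$. The two actions of layer $0$ always differ in value by $1/2$, so any estimate of $Q\opt$ with uniform error below $1/4$ has an optimal greedy policy. Under the LPN assumption and for $\gamma C>1$, no polynomial-time algorithm can therefore guarantee uniform error below $\sigma/32$ for noise bounded by $\sigma$. MP-FQI guarantees $\sigma/(1-\gamma)$ by Proposition~\ref{prop:mp}. Although it is inconsistent, its worst-case error is within a factor $32/(1-\gamma)$ of the best possible in polynomial time.
\end{Rem}

\section{Final remarks}\label{sec:final}

MP realizability and feature coverage make offline RL statistically tractable in every stochastic MDP. The computational tractability of the deterministic case extends to $\gamma C<1$ and, under the LPN assumption, to no pair with $\gamma C>1$.

Several questions remain. The boundary case $\gamma C=1$ is not settled. Theorem~\ref{thm:lpn} needs subexponential hardness of LPN and gives only a quasi-polynomial lower bound, while the exponent in Theorem~\ref{thm:sq} is proved only for SQ algorithms. The lower bounds concern independent transitions and do not cover data made of long trajectories. Finally, we have not optimized the dependence of the sample sizes on $p$ and $1-\gamma$.

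\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:mp}}
By Assumption~\ref{as:real}, $R_i(\theta^\star)$ is within $2\zeta$ of $Q_{\theta^\star}(z_i)+\xi_i$. That is,
\begin{equation}\label{eq:key}
\big|R_i(\theta^\star)-f_j(z_i)-\theta_j^\star-\gap_j(z_i)-\xi_i\big|\le2\zeta\quad\text{for all }i,j.
\end{equation}
With probability at least $1-p(1-\kappa)^n\ge1-\delta$, every $\mathsf A_j$ contains a sample. Since $\gap_j\ge0$, with equality on $\mathsf A_j$, we then have $\norm{\mathbf D\theta^\star-\theta^\star}_\infty\le2\zeta+\sigma$. The fixed point $\hat\theta$ of any $\gamma$-contraction $\mathbf D$ satisfies
\begin{equation}\label{eq:fix}
\norm{Q_{\hat\theta}-Q\opt}_\infty\le\zeta+\Vert\hat\theta-\theta^\star\Vert_\infty\le\zeta+\frac{\norm{\mathbf D\theta^\star-\theta^\star}_\infty}{1-\gamma},
\end{equation}
and the claim follows.

\subsection{Proof of Theorem~\ref{thm:err}}
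Each $R_i$ is $\gamma$-Lipschitz in $\theta$. Averages, additive constants and minima preserve this property, so $\mathbf D_{\cS}$ is a $\gamma$-contraction.

Condition on $z_1,\ldots,z_n$. The $\xi_i$ are independent and centered, and each lies in an interval of length $4B$. By Hoeffding's inequality and a union bound over at most $\Gamma$ index sets,
\begin{equation}\label{eq:event}
\Big|\sum_{i:\,z_i\in S}\xi_i\Big|\le\beta\sqrt{n_S}\quad\text{for all }S\in\cS,
\end{equation}
except with probability $2\Gamma\exp(-\beta^2/(8B^2))=\delta/2$. By Chernoff's bound, $n_{S_j}\ge\kappa'n/2$ for all $j$, except with probability $p\exp(-\kappa'n/8)\le\delta/2$.

Assume both events and average~\eqref{eq:key} over the samples in $S$. This gives $M_j(S,\theta^\star)\ge\theta_j^\star-2\zeta$ for every $S\in\cS$, and
\[
M_j(S_j,\theta^\star)\le\theta_j^\star+2\zeta+\eta+2\beta\sqrt{2/(\kappa'n)}.
\]
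Now apply~\eqref{eq:fix} to $\mathbf D_{\cS}$.

\subsection{Proof of Corollary~\ref{cor:grid}}
Let $\eta_0=(1-\gamma)\epsilon/8$, and partition $\Z$ according to the vector $(\lfloor f_j(z)/\eta_0\rfloor)_j$. For a fixed action, this vector is determined by the membership of $x$ in at most $3pB/\eta_0$ balls. Under $x\mapsto(x,\norm x_2^2)$, the balls become half-spaces of $\R^{d+1}$. The number of classes is therefore at most $\Gamma_0=|\U|(4pB/\eta_0)^{d+1}$.

Some class $S_j$ meets $\mathsf A_j$ and has measure at least $\kappa/\Gamma_0$. Every feature varies by at most $\eta_0$ on it, so $\gap_j\le2\eta_0$ there. Apply Theorem~\ref{thm:err} with $\Gamma=\Gamma_0+1$, $\kappa'=\kappa/\Gamma_0$, $\eta=2\eta_0$ and $\delta=1/3$. The fixed point has error at most $\epsilon/2$ for some
\[
n=\tilde{\ord}\Big(\frac{\Gamma_0B^2}{\kappa(1-\gamma)^2\epsilon^2}\Big).
\]
The tolerance $\epsilon_0=(1-\gamma)\epsilon/2$ adds at most $\epsilon/2$. After the samples are sorted into classes, the algorithm needs $\tilde{\ord}(1/(1-\gamma))$ iterations of cost $\ord(np)$.

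\subsection{Proof of Theorem~\ref{thm:easy}}
For $\theta\in[-B,B]^p$, define
\[
\ell_\theta(z,x^+)\Let(Q_\theta-Q\opt)(z)-\gamma(V_\theta-V\opt)(x^+).
\]
This function is bounded by $4B$ and is $2$-Lipschitz in $\theta$. Take a net of $n^p$ points and radius $B/n$. By Hoeffding's inequality, at every point of the net the expectation of $\ell_\theta$ exceeds its empirical mean by at most $2\beta/\sqrt n$, except with probability $n^p\exp(-\beta^2/(8B^2))\le\delta/2$. Passing to all $\theta$ costs $4B/n\le2\beta/\sqrt n$, because $\beta\ge2B$. Hence, with probability at least $1-\delta$, \eqref{eq:event} holds for all cells and
\begin{equation}\label{eq:unif}
\EE\ell_\theta\le\frac1n\sum_i\ell_\theta(z_i,x_i^+)+\frac{4\beta}{\sqrt n}\quad\text{for all }\theta\in[-B,B]^p .
\end{equation}
We work on this event.

\emph{Termination.} If $\theta\ge\theta^\star$, then $M_j(S,\theta)\ge M_j(S,\theta^\star)\ge\theta_j^\star$ for every cell $S$. By induction, the iterates decrease and stay between $\theta^\star$ and $B\mathbf 1$. Each update lowers $\sum_j\theta_j$ by more than $2B/\sqrt n$, so there are at most $p\sqrt n$ updates.

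\emph{Error.} Let $\theta$ be the output, and let $S=S_j(\theta)$ contain a sample. The stopping rule gives $\theta_j\le M_j(S,\theta)+\beta/\sqrt n$. For $z_i\in S$,
\[
f_j(z_i)+\theta_j-R_i(\theta)=Q_\theta(z_i)-R_i(\theta)=\ell_\theta(z_i,x_i^+)-\xi_i .
\]
Together with~\eqref{eq:event}, this yields
\[
\sum_{i:\,z_i\in S}\ell_\theta(z_i,x_i^+)\le\frac{\beta n_S}{\sqrt n}+2\beta\sqrt{n_S}.
\]
Sum over the $p$ cells and use $\sum_S\sqrt{n_S}\le\sqrt{pn}$. By~\eqref{eq:unif}, we get $\EE\ell_\theta\le7\beta\sqrt{p/n}$.

Let $\Delta=Q_\theta-Q\opt\ge0$, and let $\pi$ be greedy for $Q_\theta$. Then $(V_\theta-V\opt)(x)\le\Delta(x,\pi(x))$. By~\eqref{eq:C}, $\EE\ell_\theta\ge(1-\gamma C_\mu)\int\Delta\,d\mu$, which proves the first bound.

Finally, let $j$ maximize $\theta_j-\theta_j^\star$. On $\mathsf A_j$ we have $\Delta\ge\theta_j-\theta_j^\star\ge\norm\Delta_\infty$. Thus $\kappa\norm\Delta_\infty\le\int\Delta\,d\mu$.

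\subsection{Proof of Proposition~\ref{prop:con}}
(a) We claim that $V\opt$ equals $-H$ on layer $L+1$ and $H$ on layer $L+2$, and that
\[
Q\opt((0,y),\textsf{go})=-g(y),\quad Q\opt((0,y),\textsf{stop})=-\tfrac12,\quad V\opt(h,y)=-\tfrac12\gamma^hg(y)\quad(0\le h\le L).
\]
It suffices to check that these functions solve the Bellman equation. Since $g\in\{0,1\}$, we have $\max\{-g,-\frac12\}=-\frac12g$. The equation is then immediate for every action except \textsf{go}.

The set $\{g=1\}$ has measure $2^{-t}$, and all parities equal $1$ on it. Hence
\[
\int\psi_A(y,y')g(y')\,d\lambda(y')=2^{-t}(3/2)^{m-1}\big(1+\tfrac12\chi_A(y)\big).
\]
By the choice of $\rho$ and $H$, the right-hand side of the Bellman equation for \textsf{go} is
\begin{align*}
&2^{1-t}N-\frac{\gamma^{L+1}\rho}{2N}\sum_{A\in\cL}2^{-t}(3/2)^{m-1}\big(1+\tfrac12\chi_A\big)-\frac{\gamma(1-\rho)H}{2}\,g_{\mathrm{hi}}\\
&\qquad=2^{1-t}N-2^{-t}\sum_{A\in\cL}(2+\chi_A)-g_{\mathrm{hi}}=-g .
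\end{align*}
This proves the claim.

Say that a feature \emph{matches} $z$ if it has the layer and action of $z$ and $(\bar a,\bar b)=(a_i,b_i)$. The squared distance from the state to the center is $t-1$ for a matching feature. It is at least $t-1+q^{-2}$ if the layer or the pair differs. So the $t$ matching features equal $0$, and all others are at most $-2B$.

Let $\bar g\in\{0,1\}$ indicate whether $\Tr(\bar as(\alpha_i))=\bar b$. Give the feature the coefficient $-\bar g$ for \textsf{go}, $-\frac12$ for \textsf{stop}, $-\frac12\gamma^h\bar g$ in layer $h\in[1:L]$, $-H$ in layer $L+1$, and $H$ in layer $L+2$. The minimum of $\bar g$ over the matching features is $g(y)$. The other features contribute at most $-B\le Q\opt$. Hence $Q_{\theta^\star}=Q\opt$.

A feature with index $i$ is active whenever it matches and $\chi_l=1$ for all $l\ne i$. This event has $\lambda$-measure $2^{-t}/q$. Moreover, $W\le2+C/(C-1)$, $\nu\ge2^{-m}\lambda$, and $C^{h-L}\ge(2/3)^m$ for $h\in[1:L]$. Therefore
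\begin{equation}\label{eq:low}
\mu\ge\Omega(3^{-m})\,\lambda\quad\text{on each layer and action},
\end{equation}
which gives the bound on $\kappa$.

(b) Let $L=L_C$. We compare the mass entering each layer in one step with the unnormalized data measure.
\begin{itemize}
\item Layer $L$ receives $\rho\nu\le C\nu$.
\item Layer $h$, for $1\le h<L$, receives $C\cdot C^{h-L}\nu$.
\item Layer $0$ receives $C^{1-L}\nu\le C^{1-L}(3/2)^m\lambda\le C\lambda$, and each of its actions carries $\lambda$.
\item An absorbing layer receives at most $\big(W+\frac W{C-1}\big)\lambda=C\frac W{C-1}\lambda$.
\end{itemize}
Thus $C_\mu\le C$.

If $L=0$, then $\mu\ge\Omega(1)\lambda$ on each layer and action, and every transition has density at most $(3/2)^m$ with respect to $\lambda$ on each layer. This is the second claim. For either value of $L$, induction on time shows that the law of the state is at most $(3/2)^m\lambda$ on each layer. With~\eqref{eq:low}, this gives the last claim.

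(c) The optimal policy stops exactly when $g=1$, and a wrong first action loses $1/2$. The loss is therefore at least $\frac12\int|\varphi-g|\,d\lambda$, so $\int|\varphi-g|\,d\lambda\le2^{-t-1}$. Since $\int g\,\chi_{[1:t]}\,d\lambda=2^{-t}$, the claim follows.

\subsection{Proof of Theorem~\ref{thm:lpn}}
\emph{Parameters.} For large $k$, let
\[
m=\Big\lceil\frac{3k\log k}{(1-\tau)\log(3/2)}\Big\rceil,\qquad t=mk,\qquad q=2^t,
\]
and let $G_1,\ldots,G_m$ partition $[1:t]$ into sets of size $k$. Then~\eqref{eq:code} holds. So does~\eqref{eq:gain}, because $N\le(em)^k\le k^{2k}$ and $(3/2)^{(1-\tau)m}\ge k^{3k}$. Take $L=L_C$ for class~(i) and $L=0$ for class~(ii). We have $2^{t+3}\le p\le2^{\ord(t)}$ and $m=t/k$. By Proposition~\ref{prop:con}, for large $k$ the instances lie in the required class and have all the additional properties listed in the theorem.

We solve LPN in dimension $kt$. Identify the secret $s$ with its coefficient vector in $\F_q^k$. The $\F_2$-bilinear form $\Tr\langle v,s\rangle$ is nondegenerate. After a change of basis, the oracle thus returns a uniform $v\in\F_q^k$ and a sign $\omega$. In the planted case,
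\[
\omega=\omega_0\,(-1)^{\Tr\langle v,s\rangle},
\]
where $\omega_0$ is a sign of mean $1/2$ independent of $v$. Define $\Lambda_A(a)=\sum_{i\in A}a_i(1,\alpha_i,\ldots,\alpha_i^{k-1})$. Then
\begin{equation}\label{eq:lam}
\chi_A(a,b)=(-1)^{\Tr\langle\Lambda_A(a),s\rangle+\sum_{i\in A}b_i}.
\end{equation}
By the Vandermonde determinant, the map $(a_i)_{i\in A}\mapsto\Lambda_A(a)$ is onto $\F_q^k$ if $|A|\ge k$, and bijective if $|A|=k$. The next two procedures do not use $s$. We describe their output in the planted case.

\emph{Procedure 1: a noisy long parity.} Let $|A|\ge k$. Draw $(v,\omega)$ from the oracle. Choose $a$ uniformly subject to $\Lambda_A(a)=v$, and choose $b$ uniformly. Return $y=(a,b)$ and $\omega'=\omega(-1)^{\sum_{i\in A}b_i}$. Then $y\sim\lambda$, and $\EE[\omega'\mid y]=\frac12\chi_A(y)$ by~\eqref{eq:lam}.

\emph{Procedure 2: a draw from $\psi_A(y,\cdot)$.} Let $y=(a,b)$ and $A\in\cL$ be given. Put $A_1=A$ and $A_l=\emptyset$ for $l\ge2$. For each $l\in[1:m]$, draw a fresh pair $(v,\omega)$. Determine $(a_i')_{i\in G_l}$, and choose $(b_i')_{i\in G_l}$ uniformly, subject to
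\[
\Lambda_{G_l}(a')+\Lambda_{A_l}(a)=v,\qquad(-1)^{\sum_{i\in G_l}b_i'+\sum_{i\in A_l}b_i}=\omega .
\]
Return $y'=(a',b')$. The vector $a'$ is uniform. By~\eqref{eq:lam}, $\chi_{A_l}(y)\chi_{G_l}(y')$ is the noise sign $\omega_0$ of the $l$-th oracle call. These signs are independent of each other and of $a'$, they have mean $1/2$, and $b'$ is uniform subject to them. Hence $y'$ has the density~\eqref{eq:psi}.

\emph{Simulation of the data.} The probabilities that $\mu$ gives to the layers and actions do not depend on $s$, so we draw these first. The rewards are known.
\begin{itemize}
\item Samples for \textsf{stop} and for the absorbing layers do not involve $s$.
\item For a layer $h\in[1:L]$, we need a point with law $\nu$. Procedure~2 with uniform $y$ and uniform $A\in\cL$ supplies it.
\item For \textsf{go}, with probability $\rho$ we draw $y\sim\lambda$ and a uniform $A\in\cL$, and apply Procedure~2. Otherwise we draw a uniform $A\subset[1:t]$. If $|A|\ge k$, we apply Procedure~1, and if not, we draw $y\sim\lambda$ and a fair sign. Given $y$, the resulting sign has mean $g_{\mathrm{hi}}(y)/2$, and it selects the absorbing layer.
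\end{itemize}
In the planted case, this produces independent samples with exactly the required law.

\emph{The distinguisher.} Run the efficient algorithm on the simulated samples with $\epsilon=1/p$ and $\kappa=p^{-3}$. Cut off the algorithm and each evaluation of its policy at the time bound $2^{\ord(t)}$, and treat any failure as the action \textsf{go}. Let $\varphi$ be the stopping probability of the resulting policy. Use $\ord(4^t)$ fresh calls of Procedure~1 with $A=[1:t]$ to estimate $\EE[\varphi(y)\omega']$, with error below $2^{-t-3}$ and confidence $0.99$. Accept if the estimate exceeds $2^{-t-3}$.

In the planted case, this expectation is at least $2^{-t-2}$ with probability at least $2/3$, by Proposition~\ref{prop:con}(c). In the other case, $\omega'$ is fair and independent of $y$ and $\varphi$, so the expectation is $0$. The advantage is at least $0.65$, and the total time is $2^{\ord(t)}$.

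Given $K$, take the least $k$ with $kt\ge K$ and pad each $v$ with random coordinates. Then $K=\Theta(k^3\log k)$ and $t=\Theta(k^2\log k)=\Theta(K^{2/3}\log^{1/3}K)$, as claimed.

\subsection{Proof of Theorem~\ref{thm:sq}}
\emph{Parameters.} Let $t=(d-1)/2$, $m=\lfloor t/2\rfloor$, $L=L_C$ and $k=\lceil c_1t\rceil$. Then $N\le2^{h_2(c_1)t}$, where $h_2$ is the binary entropy. For a small constant $c_1>0$ and large $t$, condition~\eqref{eq:gain} holds, and in particular $N\le2^m$. If the $G_l$ are independent uniform subsets of $[1:t]$, the expected number of subfamilies violating~\eqref{eq:code} is $(2^m-1)N2^{-t}<1$. So suitable sets exist. Consider the instances given by the $q^k$ secrets. Their parameters are as stated, by Proposition~\ref{prop:con}.

\emph{Orthogonality.} We follow the Fourier method of~\cite{BFJ}, and write $\chi_A^s$ to show the secret. If $s\ne s'$, then $s-s'$ has fewer than $k$ roots. So for $|A|\ge k$ it is nonzero at some $\alpha_i$ with $i\in A$, and averaging over $a_i$ gives $\int\chi_A^s\chi_A^{s'}d\lambda=0$. Consequently, if $\max\{|A|,|A'|\}\ge k$, the functions $\chi_A^s(y)\chi_{A'}^s(y')$, indexed by $s$, are orthonormal. By Bessel's inequality,
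\begin{equation}\label{eq:bessel}
\sum_s\Big(\iint\bar\phi(y,y')\,\chi_A^s(y)\chi_{A'}^s(y')\,d\lambda(y)\,d\lambda(y')\Big)^2\le1\quad\text{whenever }|\bar\phi|\le1 .
\end{equation}

\emph{One query.} Let $\EE_s$ denote expectation over one sample under the secret $s$. Let $\EE_0$ be obtained by replacing every $\psi_A$ by $1$ and $g_{\mathrm{hi}}$ by $0$, also in the definition of $\nu$. It does not depend on $s$. For a query $\phi$, the difference $\EE_s\phi-\EE_0\phi$ is a convex combination of zero and of terms
\[
\iint\bar\phi\,(\psi_A-1)\,d\lambda\,d\lambda\qquad\text{and}\qquad\iint\bar\phi\,g_{\mathrm{hi}}(y)\,d\lambda\,d\lambda,
\]
where neither the weights nor the functions $|\bar\phi|\le1$ depend on $s$.

Expand the product~\eqref{eq:psi}. By~\eqref{eq:code}, $\psi_A-1$ is a linear combination of functions of the kind in~\eqref{eq:bessel}. The coefficients do not depend on $s$, and their absolute values sum to at most $(3/2)^m\le2^t$. The same holds for $g_{\mathrm{hi}}$, with sum at most $1$. By the triangle inequality in $\ell_2$,
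\[
\sum_s(\EE_s\phi-\EE_0\phi)^2\le4^t .
\]
So $\EE_0\phi$ is a valid answer, with error at most $1/T$, for all but $4^tT^2$ secrets.

\emph{Conclusion.} Let the oracle answer $\EE_0\phi$ whenever this is valid, and $\EE_s\phi$ otherwise. Fix the random seed of the algorithm, and consider the run in which all answers are $\EE_0\phi$. For all but $4^tT^3$ secrets, this is the actual run. Its output does not depend on $s$. By Proposition~\ref{prop:con}(c) and~\eqref{eq:bessel}, this output has loss at most $2^{-d}\le2^{-t-2}$ for no more than $4^{t+1}$ secrets. Averaging over the seed gives
\[
4^t(T^3+4)\ge\tfrac23q^k .
\]
For large $d$ we have $q^{c_1/2}\ge4$ and $p\le q^4$. Hence $T\ge\frac12q^{c_1t/6}=p^{\Omega(d)}$.

\end{document}
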